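\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Sharp FDR Bounds for Auto-Encoding Knockoff Generators\\ through the Error per Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs drawn from a fitted autoencoder are only approximately valid. Liu and Zheng (2018) obtained asymptotic control of the false discovery rate (FDR) when the log density ratios of the encoder and decoder are bounded by $a_n=o((n\log p)^{-1/2})$. Under the same hypothesis, later bounds for arbitrary feature statistics still need $na_n^2\to0$. We show that what matters is the error per discovery. Knockoff+ at level $q$, reported when it makes at least $r$ discoveries, has FDR at most $q+2\sqrt{q\kappa}+2\kappa$, where $\kappa=na_n^2/r$. As $r\to\infty$ and $a_n\to0$, the condition $na_n^2=o(r)$ is necessary and sufficient for uniform asymptotic control. More generally, $a_n^2$ can be replaced by the gap in the evidence lower bound, and in terms of this gap we find the limiting worst-case FDR exactly. The bound also covers generators trained on the sample being analyzed, at the price of a description length term that cannot be removed.
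\end{abstract}

\section{Introduction}
Many studies screen a large number of measurements for those that carry information about an outcome. The resulting list is useful only if most of its entries are real, which is usually expressed as control of the false discovery rate \citep{BH}. The Model-X framework \citep{BC,CFJL} gives such control for any learning method, provided that synthetic controls called knockoffs can be sampled. \citet{LZ} proposed to sample them from a variational autoencoder. A fitted autoencoder is never exact, and this paper determines how accurate it has to be.

The problem is as follows. We observe $n$ i.i.d.\ copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$, and collect them in $(\bX,\bY)$. The conditional law of $Y$ given $X$ depends only on $X_S$, where $S$ is the smallest such set. The indices in $H_0=\{1,\dots,p\}\setminus S$ are called null. A selected set $\hat S$ has false discovery proportion $\FDP=|\hat S\cap H_0|/(|\hat S|\vee1)$, and $\FDR=E(\FDP)$.

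\begin{definition}[\citealp{CFJL}]
A vector $\tilde X$ is a {\bf Model-X knockoff} of $X$ if it is independent of $Y$ given $X$ and, for every set $A$, exchanging $X_j$ with $\tilde X_j$ for all $j\in A$ preserves the law of $(X,\tilde X)$.
\end{definition}

A feature statistic $W=W(\bX,\tilde\bX,\bY)\in\mathbb R^p$ has the \emph{flip-sign property} if exchanging the $j$th columns of $\bX$ and $\tilde\bX$ negates $W_j$ and fixes the other entries. This is our only assumption on $W$. We call a law on $\mathbb R^p$ \emph{null-symmetric} if it is invariant under negating any set of null coordinates. Equivalently, given $(|W_j|)_{j\le p}$ and $W_S$, the nonzero null entries have independent fair signs.

\begin{proposition}[\citealp{CFJL}]\label{coin}
If the law of the data is invariant under exchanging any set of null columns with their knockoffs, then every flip-sign statistic has a null-symmetric law.
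\end{proposition}

Fix $q\in(0,1)$ and put $R(t)=\#\{j:W_j\ge t\}$ and $N(t)=\#\{j:W_j\le-t\}$. With $t$ ranging over the nonzero values of $|W_j|$, the selection rule is
\begin{equation}\label{filter}
\textrm{(Knockoff+):}\quad \hat S=\{j:W_j\ge\tau\},\qquad \tau=\min\{t:1+N(t)\le qR(t)\},
\end{equation}
where $\min\emptyset=\infty$. For $r>0$ define
\[
\FDP_r=\FDP\cdot\one\{|\hat S|\ge r\},\qquad \FDR_r=E(\FDP_r).
\]
Thus $\FDR_r$ is the FDR of the rule that reports $\hat S$ when $|\hat S|\ge r$ and reports nothing otherwise. A nonempty $\hat S$ has at least $1/q$ elements, so the unmodified rule (\ref{filter}) satisfies
\begin{equation}\label{floor}
\FDR=\FDR_{1/q},\qquad \FDR\le\FDR_r+P(0<|\hat S|<r)\quad\text{for every }r.
\end{equation}

Several bounds are known for approximate knockoffs. \citet{BCS} proved
\begin{equation}\label{bcs}
\FDR\le\min_{\epsilon\ge0}\Big\{qe^\epsilon+P\Big(\max_{j\in H_0}\widehat{\KL}_j>\epsilon\Big)\Big\},
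\end{equation}
where $\widehat{\KL}_j$ is the observed log likelihood ratio between the data and the data with pair $j$ exchanged. The main theorem of \citet[Theorem 2.2]{LZ} is derived from this work. For a fixed encoder and decoder with log density ratios bounded by $a_n$, it states that
\begin{equation}\label{lz}
\FDR\le q\exp\big\{8na_n^2+8a_n\sqrt{n\log p}\big\}.
\end{equation}
Closest to our result is the bound $\FDR\le q+\sqrt{K/2}$ of \citet[Proposition 8]{Zhang}, where $K$ is the Kullback--Leibler divergence of the null signs from fair coins. That paper also gives total variation and conditional odds bounds. None of these bounds involves the number of discoveries, and under the hypothesis of (\ref{lz}) they guarantee $q+o(1)$ only if $na_n^2\to0$. \citet{ARK} and \citet{FGLX} tolerate larger errors and in-sample fitting. Their results are asymptotic and require conditions on the distribution of $W$, which they verify for particular statistics. For exact knockoffs, \citet{JS}, \citet{KR} and \citet{Ebadi} give tail bounds on false discoveries.

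In this paper we show that $K$ enters the FDR only through $K/r$ (Theorem \ref{main}). Under the hypothesis of (\ref{lz}), this relaxes the required accuracy from $a_n=o((n\log p)^{-1/2})$ to $a_n=o(\sqrt{r/n})$ (Theorem \ref{compat}). In particular, if the number of discoveries is proportional to $n$, then $a_n\to0$ at any rate suffices. The uniform bound on density ratios can be replaced by the average error that a variational autoencoder is trained to minimize, and the training may use $\bX$ itself. Section 2 proves these bounds, and Section 3 proves that they are sharp.

\section{FDR Bounds in Terms of the Error per Discovery}
Let $X$ have density $p_X$ with respect to a $\sigma$-finite product measure, so that the features may be continuous, discrete or mixed. A generator $\theta$ consists of a prior $p_\theta(z)$, a decoder $p_\theta(x|z)=\prod_jp_\theta(x_j|z)$ and an encoder $g_\theta(z|x)$. The prior and decoder determine $p_\theta(x,z)$, $p_\theta(x)$ and $p_\theta(z|x)$. The evidence lower bound \citep{KW} and its gap are
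\[
\ell_\theta(x)=\int g_\theta(z|x)\log\frac{p_\theta(x,z)}{g_\theta(z|x)}\,dz,\qquad
\Delta(\theta)=E\big[\log p_X(X)-\ell_\theta(X)\big].
\]
The gap is the divergence of $p_X(x)g_\theta(z|x)$ from $p_\theta(x,z)$, so it accounts for the errors of both the encoder and the decoder.

Let $\Theta$ be a countable class of generators, with positive weights $w(\theta)$ that sum to one. Let $\eta\ge0$ be an optimization tolerance, and write $X^{(i)}$ for the $i$th row of $\bX$. Algorithm \ref{alg} is the generator of \citet{LZ} with an explicit training step.

\begin{algorithm}[h]
\caption{Auto-encoding knockoffs with penalized training.}\label{alg}
\begin{algorithmic}[1]
\State Choose $\hat\theta=\hat\theta(\bX)\in\Theta$ to maximize $\sum_i\ell_\theta(X^{(i)})+\log w(\theta)$ to within $\eta$.
\State Independently for each $i$, draw $Z^{(i)}$ from $g_{\hat\theta}(\cdot|X^{(i)})$.
\State Independently for each $i$, draw $\tilde X^{(i)}$ from $p_{\hat\theta}(\cdot|Z^{(i)})$.
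\end{algorithmic}
\end{algorithm}

A \emph{fixed} generator is the case $\Theta=\{\theta\}$, $\eta=0$. By conditioning, this includes a generator trained on independent data.

We begin with exact knockoffs. The next theorem extends the FDR theorem of \citet{BC}, which is the case $\phi(u)=u$, $r=1/q$, to all increasing convex losses. The proof combines their reverse filtration with the negative binomial description of the null signs used by \citet{JS} and \citet{Ebadi}.

\begin{thm}\label{convex}
Suppose that $W$ has a null-symmetric law. Let $r>0$ and $k=qr$. Let $G_1,G_2,\dots$ be independent with $P(G_l=u)=2^{-u-1}$ for $u=0,1,\dots$, and put
\[
T=G_1+\dots+G_{\lfloor k\rfloor}+(k-\lfloor k\rfloor)G_{\lfloor k\rfloor+1}.
\]
Then $E\phi(r\,\FDP_r)\le E\phi(T)$ for every nondecreasing convex $\phi$ on $[0,\infty)$. In particular,
\begin{equation}\label{mgf}
E\exp(\lambda r\,\FDP_r)\le(2-e^\lambda)^{-qr}\qquad(0\le\lambda<\log2).
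\end{equation}
\end{thm}

\noindent\textbf{Proof:}
Condition on $(|W_j|)_{j\le p}$ and $W_S$. List the signs of the nonzero null statistics by decreasing magnitude, breaking ties by index. Append independent fair signs to obtain an infinite i.i.d.\ sequence $\sigma_1,\sigma_2,\dots$. Realize $G_l$ as the number of plus signs between the $(l-1)$th and the $l$th minus sign, with $G_1$ counted from the start.

For a candidate threshold $t$, let $m_t=\#\{j\in H_0:|W_j|\ge t\}$, which is now fixed. Let $U_t$ and $V_t$ count the plus and minus signs among the first $m_t$. Let $\mathcal F_t$ be generated by $U_t$ and $(\sigma_i)_{i>m_t}$. It determines $R(t')$ and $N(t')$ for all $t'\le t$, so the event $A_t=\{\tau=t,\ R(t)\ge r\}$ belongs to $\mathcal F_t$.

Given $\mathcal F_t$, the first $m_t$ signs are in uniformly random order. Their minus signs cut the plus signs into $V_t+1$ possibly empty runs. The run lengths are uniform over the nonnegative integer vectors with sum $U_t$, so each has conditional mean $U_t/(V_t+1)$. For $l\le V_t+1$, the $l$th run has length at most $G_l$. The coefficients of $G_1,\dots,G_{V_t+1}$ in $T$ sum to $\min(k,V_t+1)$. Hence
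\[
E(T|\mathcal F_t)\ge U_t\min\Big\{1,\frac{k}{V_t+1}\Big\}.
\]
On $A_t$ we have $R(t)\ge r$ and $qR(t)\ge1+N(t)\ge1+V_t$. Therefore, on $A_t$,
\[
r\,\FDP_r=\frac{rU_t}{R(t)}\le U_t\min\Big\{1,\frac{qr}{V_t+1}\Big\}\le E(T|\mathcal F_t).
\]
Conditional Jensen gives $E[\phi(r\,\FDP_r)\one_{A_t}]\le E[\phi(T)\one_{A_t}]$. The events $A_t$ are disjoint, and outside their union $\FDP_r=0\le T$. Summing proves the first claim.

Finally, $Ee^{\lambda G_1}=(2-e^\lambda)^{-1}$, and $Ee^{c\lambda G_1}\le(Ee^{\lambda G_1})^c$ for $c\in[0,1]$. This gives (\ref{mgf}). \qed

For approximate knockoffs, define
\[
K=\inf\big\{\KL(\mathrm{law}(W)\,\|\,Q): Q\text{ null-symmetric}\big\}.
\]
Our bound is expressed through the functions
\[
\psi_q(x)=x\log\frac{2x}{x+q}+q\log\frac{2q}{x+q}\quad(x\ge q),\qquad F_q(\kappa)=\min\{1,\psi_q^{-1}(\kappa)\}.
\]
Since $\psi_q'(x)=\log\frac{2x}{x+q}$, the function $\psi_q$ increases strictly from $0$ to $\infty$. Thus $F_q$ is continuous and nondecreasing, with $F_q(0)=q$.

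\begin{thm}\label{main}
For every knockoff construction, every flip-sign statistic and every $r>0$,
\begin{equation}\label{bound}
\FDR_r\le F_q(K/r)\le q+2\sqrt{qK/r}+2K/r.
\end{equation}
Moreover, $K$ has the following bounds, which do not depend on the statistic.
\begin{enumerate}
\item[(a)] For a fixed generator, $K\le n\Delta(\theta)$.
\item[(b)] For Algorithm \ref{alg} trained on $\bX$, $\;K\le\eta+\inf_{\theta\in\Theta}\{n\Delta(\theta)+\log(1/w(\theta))\}$.
\item[(c)] For any construction, $K\le\frac14\sum_{j\in H_0}\KL(P\|P^{j})$. Here $P$ is the law of $(\bX,\tilde\bX,\bY)$, and $P^j$ is its law after pair $j$ is exchanged.
\end{enumerate}
\end{thm}

In the setting of (\ref{bcs}), the $j$th term in (c) is $E\,\widehat{\KL}_j$. The change of measure below is standard, and \citet{RZ} use it in a similar way to bound selection bias. The argument for (b) is the resolvability argument of \citet{BaCo}, applied to the evidence lower bound.

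\medskip\noindent\textbf{Proof:}
Put $x=\FDR_r$, and suppose $x>q$, since otherwise there is nothing to prove. The Donsker--Varadhan inequality states that $E_{P'}f\le\KL(P'\|Q)+\log E_Qe^f$ for bounded $f$. Apply it with $P'=\mathrm{law}(W)$, with $f=\lambda r\,\FDP_r$, and with $Q$ null-symmetric. By (\ref{mgf}), taking the infimum over $Q$ gives
\[
\lambda rx\le K-qr\log(2-e^\lambda).
\]
The choice $e^\lambda=2x/(x+q)\in(1,2)$ turns this into $\psi_q(x)\le K/r$. This is the first inequality in (\ref{bound}).

For $y\ge q$, the ratio $\psi_q(y)/(y+q)$ is the divergence of Bernoulli$(y/(y+q))$ from Bernoulli$(1/2)$. Pinsker's inequality gives $\psi_q(y)\ge(y-q)^2/(2(y+q))$. So $\psi_q(y)\le\kappa$ implies
\[
y-q\le\kappa+\sqrt{\kappa^2+4q\kappa}\le2\sqrt{q\kappa}+2\kappa,
\]
which is the second inequality.

\emph{Parts (a) and (b).} It suffices to prove (b), and we may assume that its right side is finite. Let $P^*$ be the law of $(\hat\theta,\bX,\bZ,\tilde\bX,\bY)$. Define a second law $Q^*$ by drawing $\theta$ from $w$ and then generating independent rows as follows. Draw $Z$ from $p_\theta(z)$, draw $X$ and $\tilde X$ independently from $p_\theta(\cdot|Z)$, and draw $Y$ from a fixed version of its true conditional law given $X_S$.

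Under $Q^*$, given $(\theta,Z)$, all $2p$ coordinates are independent, and $X_j$ and $\tilde X_j$ have the same law. This is the observation behind Theorem 2.1 of \citet{LZ}. Exchanging null pairs leaves $X_S$ unchanged, so it preserves $Q^*$. By Proposition \ref{coin} and the data processing inequality, $K\le\KL(P^*\|Q^*)$.

The conditional law of $(\tilde\bX,\bY)$ given the first three components is the same under $P^*$ and $Q^*$. Therefore
\begin{align*}
\KL(P^*\|Q^*)&=E\Big[\log\frac1{w(\hat\theta)}+\sum_i\log\frac{p_X(X^{(i)})\,g_{\hat\theta}(Z^{(i)}|X^{(i)})}{p_{\hat\theta}(X^{(i)},Z^{(i)})}\Big]\\
&=E\Big[\log\frac1{w(\hat\theta)}+\sum_i\big\{\log p_X(X^{(i)})-\ell_{\hat\theta}(X^{(i)})\big\}\Big].
\end{align*}
The second line follows by conditioning on $\bX$, which is allowed because a log likelihood ratio has an integrable negative part. By Step 1, the last integrand is at most $\eta$ plus the same expression at any fixed $\theta$. The expectation of that expression is $\log(1/w(\theta))+n\Delta(\theta)$.

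\emph{Part (c).} The logarithmic Sobolev inequality of \citet{Gross} states that a function $f\ge0$ with mean one under the uniform law on a discrete cube satisfies
\[
E(f\log f)\le\tfrac12\sum_jE\big(\sqrt f-\sqrt{f_j}\big)^2,
\]
where $f_j$ is $f$ with coordinate $j$ flipped. Let $\bar P$ be the average of $P$ over all $2^{|H_0|}$ null exchanges. Put $f=dP/d\bar P$, and let $f_j=dP^j/d\bar P$ be its composition with the $j$th exchange. The average of $f$ over all exchanges equals one $\bar P$-almost everywhere. Apply the inequality on the cube of exchanges at each data point, and integrate against $\bar P$. Since $(\sqrt u-\sqrt v)^2\le\frac14(u-v)\log(u/v)$ by Cauchy--Schwarz, we get
\[
K\le\KL(P\|\bar P)\le\tfrac18\sum_{j\in H_0}\big\{\KL(P\|P^j)+\KL(P^j\|P)\big\}.
\]
The two divergences in each term are equal, because an exchange is an involution. \qed

We now return to the hypothesis of \citet{LZ}. Call a fixed generator \emph{$a$-compatible} if, for all $x$ and $z$,
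\[
e^{-a}p_\theta(x)\le p_X(x)\le e^ap_\theta(x),\qquad e^{-a}p_\theta(z|x)\le g_\theta(z|x)\le e^ap_\theta(z|x).
\]
The second condition is their encoder condition. The first is the consequence of their noise condition that their proof derives and uses.

\begin{thm}\label{compat}
If the generator is $a_n$-compatible with $a_n>0$, then $\Delta(\theta)\le a_n^2$. For every flip-sign statistic, every $r>0$ and every $x>q$,
\begin{align}
\FDR_r&\le F_q(na_n^2/r)\le q+2a_n\sqrt{qn/r}+2na_n^2/r,\label{c1}\\
P(\FDP_r\ge x)&\le\exp\Big\{-\Big(\sqrt{r\psi_q(x)}-a_n\sqrt n\Big)_+^2\Big\},\label{c2}\\
\FDR&\le\exp\Big\{-\Big(\sqrt{\log(1/q)}-a_n\sqrt n\Big)_+^2\Big\}\le q\exp\Big\{2a_n\sqrt{n\log(1/q)}\Big\}.\label{c3}
\end{align}
\end{thm}

\noindent\textbf{Proof:}
We use a moment calculation familiar from differential privacy \citep{BS}. Let $P'$ and $Q'$ be equivalent laws, and suppose that $\Lambda=\log(dP'/dQ')$ satisfies $|\Lambda|\le a_n$. Hoeffding's lemma gives
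\[
E_{P'}e^{s\Lambda}\le\exp(sE_{P'}\Lambda+s^2a_n^2/2)\qquad(s\in\mathbb R).
\]
At $s=-1$ the left side is one, so $E_{P'}\Lambda\le a_n^2/2$. Apply this in each row, first to $\log\{g_\theta(Z|X)/p_\theta(Z|X)\}$ given $X$, and then to $\log\{p_X(X)/p_\theta(X)\}$. We obtain $\Delta(\theta)\le a_n^2$, and (\ref{c1}) follows from Theorem \ref{main}. For $L=\log(dP^*/dQ^*)$ we also obtain
\[
E_{P^*}e^{sL}\le\exp\{s(s+1)na_n^2\}\qquad(s>0).
\]
Suppose that $0\le f\le1$ and $E_{Q^*}f\le e^{-c}$. By H\"older's inequality,
\[
E_{P^*}f=E_{Q^*}(fe^L)\le(E_{Q^*}f)^{\frac s{s+1}}(E_{P^*}e^{sL})^{\frac1{s+1}}\le\exp\Big\{-\frac{cs}{s+1}+sna_n^2\Big\}.
\]
If $c>na_n^2$, take $s+1=\sqrt{c/(na_n^2)}$. This gives $E_{P^*}f\le\exp\{-(\sqrt c-a_n\sqrt n)_+^2\}$, which holds trivially in the remaining case.

For (\ref{c2}), take $f=\one\{\FDP_r\ge x\}$. Markov's inequality and (\ref{mgf}), with $e^\lambda=2x/(x+q)$, allow $c=r\psi_q(x)$. For (\ref{c3}), take $f=\FDP$ and $c=\log(1/q)$. The last inequality in (\ref{c3}) follows by expanding the square when $c>na_n^2$. Otherwise its right side exceeds one. \qed

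\noindent{\bf Comparison.} Knockoff+ selects nothing unless $p\ge1/q$, so (\ref{c3}) is strictly smaller than (\ref{lz}) whenever a selection is possible. The main gain, however, is (\ref{bound}). By (\ref{floor}), unmodified Knockoff+ has $\limsup\FDR\le q$ as soon as
\[
K/r_n\to0\quad\text{and}\quad P(0<|\hat S|<r_n)\to0
\]
for some sequence $r_n$, which the analyst need not know. Here $K$ may diverge. Even with no information on $|\hat S|$, taking $r=1/q$ gives $\FDR\le q+2q\sqrt K+2qK$. For $q\le0.1$, this is at most $q+\sqrt{K/2}$ whenever the latter is below one. As a numerical illustration, let $n=1000$, $a_n=0.05$ and $q=0.1$. Then (\ref{lz}) and $q+\sqrt{na_n^2/2}$ both exceed one, while (\ref{c1}) gives $\FDR_{250}<0.19$.

\medskip\noindent{\bf Exact control.} Suppose that $K\le K_0$ is known and that the target FDR is $\alpha\in(0,1)$. As $q$ increases from $0$ to $\alpha$, the value $\psi_q(\alpha)$ decreases strictly from $\alpha\log2$ to $0$. Hence we can choose $r$ and $q$ with
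\begin{equation}\label{calib}
r>\frac{K_0}{\alpha\log2},\qquad\psi_q(\alpha)=\frac{K_0}r.
\end{equation}
Run Knockoff+ at level $q$, and report its selection only if it has at least $r$ elements. By (\ref{bound}), this rule has FDR at most $\alpha$ in finite samples, however large $K_0$ is.

\section{Worst-Case Settings}
We now show that the bounds of Section 2 are sharp. Each supremum below is over $p$, the law of $(X,Y)$, the generator and the flip-sign statistic. We write $\Phi$ for the standard normal distribution function.

\begin{thm}\label{lower}
Fix $q\in(0,1)$ and $\kappa>0$. Let $r\to\infty$ through the integers, and let $n=n(r)\ge1$ be arbitrary.
\begin{enumerate}
\item[(a)] Over fixed generators with $n\Delta(\theta)\le\kappa r$, we have $\sup\FDR_r\to F_q(\kappa)$.
\item[(b)] Let $a=a(r)\to0$ with $na^2\ge\kappa r$. Over $a$-compatible generators,
\[
\liminf_{r\to\infty}\,\sup\FDR_r\ge\min\Big\{1,\,2q\,\Phi\Big(\sqrt{\kappa/(2\pi q)}\Big)\Big\}>q.
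\]
If $2\Phi(-\sqrt{\kappa/(2\pi)})<q$, the supremum tends to one.
\item[(c)] There are problems in which $w$ is uniform, $\min_\Theta\Delta=0$ and $\log|\Theta|=\lceil2qr\rceil\log2$, but Algorithm \ref{alg} with $\eta=0$ has $\liminf\FDR_r>q$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:}
The upper bound in (a) is Theorem \ref{main}. For the lower bounds we construct three settings. In each, the decoder ignores $Z$ and the encoder equals the prior, so $\ell_\theta=\log p_\theta$ and $\Delta(\theta)=\KL(p_X\|p_\theta)$. We allow a vector response, since a Borel injection codes it as a real number.

\medskip\noindent{\bf A common step.} Suppose that we have a problem whose null statistics lie in $\{-1,0,1\}$ and whose other statistics vanish. Let $U$ and $V$ count the entries equal to $1$ and $-1$, and suppose that, in probability,
\begin{equation}\label{counts}
U/r\to x,\qquad V/r\to v<q.
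\end{equation}
Fix $\delta>0$. Add $\lceil((1-x)_++\delta)r\rceil$ independent standard normal features, which the decoder models exactly. This changes neither $\Delta$ nor compatibility. Append each new feature to the response as a coordinate $Y_j=X_j$, which makes it nonnull. Give it the flip-sign statistic
\[
W_j=\one\{X^{(1)}_j=Y^{(1)}_j\}-\one\{\tilde X^{(1)}_j=Y^{(1)}_j\},
\]
which equals $1$ almost surely.

The only candidate threshold is $1$. In probability, $R(1)/r\to\max(1,x)+\delta$ and $(1+N(1))/r\to v<q$. So, with probability tending to one, $\tau=1$ and $|\hat S|\ge r$. By bounded convergence,
\[
\FDR_r\to\frac{x}{\max(1,x)+\delta},
\]
which approaches $\min(1,x)$ as $\delta\downarrow0$. It remains to arrange (\ref{counts}).

\medskip\noindent{\bf Setting 1: part (a).} The idea is to hide a codeword in the null features. It can be decoded from the unordered pairs $\{X_j,\tilde X_j\}$, and it then indicates which member of each pair is the original.

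Fix $x\in(q,F_q(\kappa))$. By continuity, there is $v\in(0,q)$ with $\psi_v(x)<\kappa$. Put $\gamma=v/(x+v)$ and $C=\log2-h(\gamma)$, where $h$ is the binary entropy. Then $(x+v)C=\psi_v(x)$, so we can choose $\rho\in(0,C/2)$ with
\begin{equation}\label{rate}
2(x+v)(C-\rho)<\kappa.
\end{equation}
Consider the memoryless channel that flips a sign with probability $\gamma$ and then erases it with probability $1/2$. Its capacity is $C/2$. By Shannon's coding theorem \citep[Chapter 7]{CT}, there are codes in $\{\pm1\}^m$ with at least $e^{\rho m}$ messages and average decoding error $\epsilon_m\to0$.

Let $\omega$ be a uniform message. Let $\xi$ be its codeword after the flips and before the erasures, and let $P_m$ be the law of $\xi$. Data processing and Fano's inequality give $I(\omega;\xi)\ge(1-\epsilon_m)\rho m-\log2$. Since $H(\xi)=I(\omega;\xi)+mh(\gamma)$,
\begin{equation}\label{block}
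\KL(P_m\|\mathrm{uniform})=mC-I(\omega;\xi)\le m(C-\rho+o(1)).
\end{equation}

Let $\nu=\min(n,\lfloor\sqrt r\rfloor)$ and $m=\lceil2(x+v)r/\nu\rceil$. Then $m\to\infty$ and $\nu m/r\to2(x+v)$. The features are a flag $X_0$ and $r^2$ blocks of $m$ signs. With probability $1-\nu/n$ the flag is $0$, and otherwise it names a uniformly chosen block. Given the flag, the named block has law $P_m$, and all other signs are independent and uniform. The response is $X_0$, so all block features are null. The decoder draws the flag from its true marginal and draws all signs independently and uniformly. By (\ref{rate}) and (\ref{block}), for large $r$,
\[
n\Delta(\theta)=\nu\,\KL(P_m\|\mathrm{uniform})\le\kappa r.
\]

The statistic reads the flags from $\bY$. If a block is named by exactly one row $i$, form the word with letters $(X^{(i)}_j+\tilde X^{(i)}_j)/2$ over that block, treating $0$ as an erasure. Decode it to a codeword $\hat c$, and on that block set
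\[
W_j=\hat c_j\,(X^{(i)}_j-\tilde X^{(i)}_j)/2.
\]
Set all remaining entries of $W$ to zero. Exchanges do not alter $\hat c$, so $W$ has the flip-sign property. The events $\{X^{(i)}_j\ne\tilde X^{(i)}_j\}$ have probability $1/2$ and are independent of each other and of $X^{(i)}$ and the message. The word is therefore an output of the channel above, and $\hat c$ differs from the transmitted codeword $c$ with probability at most $\epsilon_m$.

The number $M$ of rows with a nonzero flag is Binomial$(n,\nu/n)$. The variance of $M/\nu$ is $0$ if $\nu=n$ and at most $1/\lfloor\sqrt r\rfloor$ otherwise, so $M/\nu\to1$ in probability. The probability that two rows name the same block is at most $\nu^2/(2r^2)\to0$.

Condition on flags that name distinct blocks. With $c$ in place of $\hat c$, the $Mm$ statistics on the named blocks would be i.i.d., equal to $1$ with probability $(1-\gamma)/2$ and to $-1$ with probability $\gamma/2$. Using $\hat c$ changes at most $Mm\epsilon_m$ of them in expectation. Hence, in probability,
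\[
U/r\to(x+v)(1-\gamma)=x,\qquad V/r\to(x+v)\gamma=v.
\]
This is (\ref{counts}). Letting $x\uparrow F_q(\kappa)$ proves (a).

\medskip\noindent{\bf Setting 2: part (b).} Decreasing $a$ only shrinks the class of problems, so assume $na^2=\kappa r$. Then $n\to\infty$. Fix $\mu>0$, and put $m=\lceil\mu r\rceil$ and $b=1-e^{-a}$. Let $\varphi_m$ be the $\mathcal N(0,I_m)$ density. The decoder draws the null features from $\varphi_m$, while their true density is
\[
\varphi_m(u)\{1+b\,\sign(u_1+\dots+u_m)\}.
\]
Since $1-b=e^{-a}$ and $1+b\le e^a$, the generator is $a$-compatible. It also satisfies the original conditions of \citet{LZ}, with decoder mean zero and Gaussian noise. Take
\[
W_j=\sign\sum_i(X^{(i)}_j-\tilde X^{(i)}_j).
\]

Direct calculation gives $EX_j=b\sqrt{2/(\pi m)}$. Because the perturbation is odd, $EX_jX_l=\one\{j=l\}$. Third absolute moments are bounded, since the density is at most $2\varphi_m$. By Lyapunov's central limit theorem, any two of the sums in $W$, divided by $\sqrt{2n}$, converge jointly to independent $\mathcal N(\zeta,1)$ variables, where
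\[
\zeta=\lim b\sqrt{n/(\pi m)}=\sqrt{\kappa/(\pi\mu)}.
\]
The coordinates are exchangeable, so $E(U/m)\to\Phi(\zeta)$ and $\mathrm{Var}(U/m)\to0$. Thus $U/r\to\mu\Phi(\zeta)$ and $V/r\to\mu\Phi(-\zeta)$ in probability. For $\mu=2q$ the second limit is below $q$, and the common step gives the first claim. For $\mu=2$ the first limit exceeds one, and the common step gives the second claim.

\medskip\noindent{\bf Setting 3: part (c).} Let $m=\lceil2qr\rceil$, and let the null features be $\mathcal N(0,I_m)$. Take the decoders $\mathcal N(\theta,I_m)$ with $\theta\in\{0,2/\sqrt n\}^m$. Put $\xi_j=n^{-1/2}\sum_iX^{(i)}_j$, and define $\tilde\xi_j$ in the same way from the knockoffs. Step 1 chooses $\hat\theta_j=(2/\sqrt n)\one\{\xi_j>1\}$ almost surely. Hence
\[
\tilde\xi_j=\xi_j'+2\cdot\one\{\xi_j>1\},
\]
where all the $\xi_j$ and $\xi'_j$ are independent standard normal. The statistics $W_j=\sign(\tilde\xi_j-\xi_j)$ are i.i.d., and each equals $1$ with a constant probability $\beta>1/2$. So (\ref{counts}) holds with $x=2q\beta>q$ and $v=2q(1-\beta)<q$. A small fixed $\delta$ completes the proof. \qed

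\noindent{\bf Results.} By part (a), $F_q$ is the exact limiting worst-case FDR for a given gap per discovery. In particular, when $K_0/r$ is fixed and $r\to\infty$, no level larger than the one in (\ref{calib}) is uniformly valid.

Theorem \ref{compat} and part (b), applied along subsequences, settle the accuracy needed under the hypothesis of \citet{LZ}. When $r\to\infty$ and $a_n\to0$,
\[
\limsup\,\sup\FDR_r\le q\qquad\text{if and only if}\qquad na_n^2/r\to0.
\]
For small $\kappa=na_n^2/r$, the limiting worst-case excess over $q$ lies between $(1/\pi+o(1))\sqrt{q\kappa}$ and $(2+o(1))\sqrt{q\kappa}$. The dependence on $r$ is also unavoidable. When $na_n^2\to\infty$, part (b) with $r\to\infty$ and $r=o(na_n^2)$ gives problems whose ordinary FDR tends to one. Finally, part (c) shows that the term $\log(1/w(\theta))$ cannot be dropped from Theorem \ref{main}(b).

\section{Discussion and Future Directions}
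\citet{LZ} asked how to judge a knockoff generator and how to choose among several. Theorems \ref{main} and \ref{lower} give an answer for validity. The gap $\Delta(\theta)$ yields a sharp worst-case guarantee, and a larger expected evidence lower bound improves that guarantee. Differences in $\Delta$ between generators can be estimated on held-out covariates. Its absolute value involves the unknown entropy of $X$, so the calibration (\ref{calib}) requires an external bound. For continuous features, a finite gap also requires a decoder with nondegenerate noise.

The gain is greatest when discoveries are numerous. If every coordinate is slightly misfitted, then $\Delta$ grows with $p$, and for $r$ much smaller than $p$ the coordinatewise bound (\ref{bcs}) can be better than (\ref{bound}). Similarly, a network with $d$ weights of $B$ bits each has $\log|\Theta|=dB\log2$. Theorem \ref{main}(b) then needs $dB=o(r)$, which calls for weights shared across features. Setting 3 shows that some such restriction is necessary if all flip-sign statistics are allowed.

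One question remains open. Under $a_n$-compatibility with $a_n\to0$, we have found the critical rate and the order of the excess FDR, but not its constant. The extremal law in Setting 1 concentrates its error in a few rows, which compatibility forbids, so the exact curve in that case may lie below $F_q$.

\begin{thebibliography}{99}
\bibitem[Barber and Cand\`es(2015)]{BC} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43:2055--2085, 2015.

\bibitem[Barber et~al.(2020)]{BCS} R.~F. Barber, E.~J. Cand\`es, and R.~J. Samworth. Robust inference with knockoffs. \emph{Ann. Statist.}, 48:1409--1431, 2020.

\bibitem[Barron and Cover(1991)]{BaCo} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37:1034--1054, 1991.

\bibitem[Benjamini and Hochberg(1995)]{BH} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.

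\bibitem[Bun and Steinke(2016)]{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{Theory of Cryptography Conference}, 2016.

\bibitem[Cand\`es et~al.(2018)]{CFJL} E.~Cand\`es, Y.~Fan, L.~Janson, and J.~Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80:551--577, 2018.

\bibitem[Cover and Thomas(2006)]{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Ebadi et~al.(2023)]{Ebadi} A.~Ebadi, D.~Luo, J.~Freestone, W.~S. Noble, and U.~Keich. Bounding the FDP in competition-based control of the FDR. arXiv:2302.11837, 2023.

\bibitem[Fan et~al.(2023)]{ARK} Y.~Fan, L.~Gao, and J.~Lv. ARK: robust knockoffs inference with coupling. arXiv:2307.04400, 2023.

\bibitem[Fan et~al.(2025)]{FGLX} Y.~Fan, L.~Gao, J.~Lv, and X.~Xu. Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969, 2025.

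\bibitem[Gross(1975)]{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem[Janson and Su(2016)]{JS} L.~Janson and W.~Su. Familywise error rate control via knockoffs. \emph{Electron. J. Stat.}, 10:960--975, 2016.

\bibitem[Katsevich and Ramdas(2020)]{KR} E.~Katsevich and A.~Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.}, 48:3465--3487, 2020.

\bibitem[Kingma and Welling(2014)]{KW} D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.

\bibitem[Liu and Zheng(2018)]{LZ} Y.~Liu and C.~Zheng. Auto-encoding knockoff generator for FDR controlled variable selection. arXiv:1809.10765, 2018.

\bibitem[Russo and Zou(2016)]{RZ} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.

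\bibitem[Zhang(2026)]{Zhang} X.~Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.
\end{thebibliography}

\end{document}
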